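\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\newcommand\calV{\mathcal{V}}
\newcommand\calR{\mathcal{R}}

\title{Shallow masked transformers fail to tell one cycle from two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We prove, with no complexity assumption, that a causally masked transformer of polylogarithmic size needs $\Omega(\log n/\log\log n)$ layers to distinguish one cycle on $n$ vertices from two cycles on $n/2$ vertices.
  This holds for uniformly random instances with their edges in uniformly random order, even if the transformer may first generate $n^{0.99}$ chain-of-thought tokens.
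  On the same instances, $O(\log n)$ layers suffice.
\end{abstract}

\section{Introduction}

An induction head finds an earlier occurrence of a token and copies what is stored next to it~\citep{elhage}.
\citet{sht-one} proved that a small transformer needs two layers to perform this lookup.
Stacking such lookups lets a transformer follow long paths through its input.
The standard explanation of why this takes many layers rests on the presumed hardness of the \emph{1-vs-2 cycle task}, defined for even $n\geq 6$ as follows.
\begin{itemize}
  \item The input is a list of $n$ tokens $(\sigma_1,\dotsc,\sigma_n)$ from $[n]^2$.
    They are the edges of an undirected graph on $[n]$ that is either one cycle of length $n$ or two disjoint cycles of length $n/2$.

  \item The output is the number of cycles.
\end{itemize}
A \emph{random instance} is drawn by choosing the number of cycles with a fair coin, choosing a uniformly random graph of that kind, and listing its edges in uniformly random order.
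The two endpoints of each edge also appear in random order.

The 1-vs-2 cycle conjecture asserts that this task needs $\Omega(\log n)$ rounds of Massively Parallel Computation~\citep[see][]{rvw,im}.
\citet{sht-log} showed that unmasked transformers decide graph connectivity with $O(\log n)$ layers.
Assuming the conjecture, they also showed that logarithmic depth is necessary, both for connectivity and for the $k$-hop induction heads task.
Other lower bounds for connectivity assume a separation such as $\mathsf{TC}^0\neq\mathsf{L}$~\citep{ms,bechler}.
Empirically, \citet{abbe} found that transformers have great difficulty learning a version of the task from random instances.

This note gives an unconditional lower bound for causally masked transformers, which are the kind used in autoregressive language models.
Following \citet{sht-one}, we measure size by $hmp$, where each layer has $h$ heads of dimension $m$ and precision $p$.
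Suppose a transformer with $L$ layers generates $T$ chain-of-thought tokens and then answers a random instance correctly with probability $2/3$.
Theorem~\ref{thm:main} implies that, for an absolute constant $C$,
\begin{equation*}
  (T+1)\,\bigl( C L^{10}\, hm(p+\log n)\log n \bigr)^{L+1} > n/3 .
\end{equation*}
This has three consequences.
\begin{itemize}
  \item \emph{Depth.}
    If the size is polylogarithmic and $T\leq n^{0.99}$, then $L=\Omega(\log n/\log\log n)$.
    This is optimal up to the $\log\log n$ factor, since $O(\log n)$ layers of size $O(\log n)$ suffice with $T=0$ (Theorem~\ref{thm:upper}).

  \item \emph{Size.}
    If $L$ is constant and $T=0$, then $hmp\geq n^{1/(L+1)-o(1)}$.

  \item \emph{Chain of thought.}
    If the size is polylogarithmic and $L=o(\log n/\log\log n)$, then $T\geq n^{1-o(1)}$.
    So the transformer can do little better than walk around the cycle one token at a time.
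\end{itemize}
The same bounds follow for connectivity of graphs presented in random order and, by taking $n/2$ odd, for bipartiteness and the existence of a perfect matching.
The mask is essential to the proof.
We do not prove the conjecture for Massively Parallel Computation, and we prove nothing about unmasked transformers.
Comparable bounds in either model would imply new circuit lower bounds~\citep{rvw,cpw}.

The closest earlier work is that of \citet{cpw}, who proved the first unconditional size bound for multi-layer masked transformers.
Their bound is $n^{2^{-4L}}$, so it applies up to $O(\log\log n)$ layers.
It concerns a function composition task whose parts appear in a prescribed order.
\citet{ye} and \citet{arunachalam} adapt their method to other separations.
Chain-of-thought lower bounds are known for hard attention~\citep{amiri} and for a bounded-bandwidth abstraction of attention~\citep{tomlinson}.
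We know of no published unconditional lower bound for the 1-vs-2 cycle task against multi-layer softmax transformers, even in the worst case.

Our proof takes from \citet{cpw} the idea of dividing the input into shrinking blocks, each unaffected by those after it; such blocks also underlie the chronogram method of \citet{fs}.
We remove one block and one layer at a time with the Cauchy--Schwarz argument of \citet{bns}.
Our graphs encode products of permutations, as in \citet{barrington} and \citet{pd}.
Random order, which has been studied for streaming algorithms~\citep{ccm,as}, creates an additional obstacle.
We cannot choose which edges fall in a given block, and rewiring those that do will usually change the lengths of the cycles.
We overcome this by shuffling many short paths at once, so that their lengths say almost nothing about how they are joined.

\section{Transformer model}

We use a multi-layer, masked version of the model of \citet{sht-one}, in which each position remembers everything it has computed.
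Position $i$ starts in the \emph{state} $X_i^0=\sigma_i$.
Each layer $\ell\in[L]$ has $h$ self-attention heads.
A head is given by arbitrary functions $Q,K,V$ that map a position and a state to $\R^m$, and its output at position $i$ is
\begin{equation*}
  Y_i =
  \frac{\sum_{j\leq i} \exp\bigl(\langle Q(i,X_i^{\ell-1}),K(j,X_j^{\ell-1})\rangle\bigr)\, V(j,X_j^{\ell-1})}
       {\sum_{j\leq i} \exp\bigl(\langle Q(i,X_i^{\ell-1}),K(j,X_j^{\ell-1})\rangle\bigr)} .
\end{equation*}
The transformer has \emph{precision $p$} if each coordinate of $Y_i$ is then passed through a fixed nondecreasing rounding function that takes at most $2^p$ values.
Nothing else needs to be rounded.
The state $X_i^\ell$ consists of $X_i^{\ell-1}$ and the $h$ rounded outputs.
Because $Q,K,V$ are arbitrary and may depend on $n$, the model includes residual connections, normalization, positional encodings, tied weights, and position-wise networks of any size.

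The $n$ edges are followed by a fixed separator token at position $n+1$.
A transformer with \emph{$T$ chain-of-thought tokens} then computes $\sigma_{i+1}$ as an arbitrary function of $X_i^L$, for $i=n+1,\dotsc,n+T$.
Its answer is an arbitrary function of $X_{n+T+1}^L$.
Our lower bound also covers sampled tokens, since the random choices can be fixed in advance.
Logarithms are in base two.

\section{Size of masked transformers for the 1-vs-2 cycle task}

\begin{theorem}
  \label{thm:main}
  There is an absolute constant $C$ for which the following holds.
  Consider a masked transformer with $L\geq1$ layers, $h$ heads per layer, dimension $m$, precision $p$, and $T$ chain-of-thought tokens, and let
  \begin{equation*}
    B = C L^{10}\, hm(p+\log n)\log n .
  \end{equation*}
  If $(T+1)B^{L+1}\leq n$, then the transformer answers a random instance of the 1-vs-2 cycle task correctly with probability at most $\frac12+2^{-n/B^{L+1}}$.
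\end{theorem}

We first sample a random instance in such a way that the answer is computed by a tree of gadgets with $L+1$ levels.
We then reveal enough information to split the input into $L+1$ independent blocks, one for each level.
Finally, we show that each layer carries the computation up at most one level.

Let $\lambda=\lceil\log n\rceil$ and $w=hm(p+4\lambda)$.
Apart from the mask, the only property of attention that we use is the following lemma, which is proved in Appendix~\ref{sec:precision}.
Call a function \emph{bounded} if its values lie in $[-1,1]$.

\begin{lemma}
  \label{lem:split}
  Let $n\geq8$ and $1\leq\ell\leq L$.
  Let $J_0,J_1,J_2$ be consecutive, possibly empty, intervals that partition an initial segment of the positions, with $J_0\cup J_1\subseteq[n]$.
  Suppose that either the tokens in $J_2$ are fixed, or $\ell=L$ and $J_2=\{n+1,\dotsc,n+T+1\}$.
  Then every bounded function of $(X_i^\ell)_{i\in J_2}$ can be written as
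  \begin{equation*}
    \sum_k c_k\,\alpha_k\,\beta_k
    \quad\text{with}\quad
    \sum_k |c_k|\leq 2^{|J_2|Lw} ,
  \end{equation*}
  where the $c_k$ are constants, each $\alpha_k$ is a bounded function of $(\sigma_i)_{i\in J_0}$, and each $\beta_k$ is a bounded function of $(X_i^{\ell-1})_{i\in J_1}$.
\end{lemma}

\paragraph{Parameters.}
Let $r=L+1$, let $q$ be a prime with $12r\leq q\leq24r$, and set
\begin{equation*}
  \delta=\frac3q,\qquad
  M=2q^3\lambda,\qquad
  \mu=4q^2M,\qquad
  \nu=60q^2\mu,\qquad
  d=\nu q^3w,\qquad
  b=d+\frac{2d}q .
\end{equation*}
Since $d=480q^{10}\lambda w$, we can choose $C$ so that $b\leq B$.
Let $\Gamma=n/B^{L+1}$, so that $\Gamma\geq T+1$ by assumption.
Define
\begin{equation*}
  N_r=\Bigl\lfloor\frac{n}{4qb^L}\Bigr\rfloor,\qquad
  \Lambda=N_rb^L,\qquad
  N_j=d^{r-j}N_r\quad(1\leq j\leq r).
\end{equation*}
We have $n\geq b^{L+1}\geq4qb^L$, so $n/(8q)\leq\Lambda\leq n/(4q)$.
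Also, for every $j$,
\begin{equation}
  \label{eq:many}
  \frac{N_j}{q^2}\geq\frac{n}{8q^3b^L}\geq\frac{b}{8q^3}\,\Gamma\geq 2qw\Gamma .
\end{equation}
For $2\leq j\leq r$, let $W_j=(d/q)\,b^{j-2}$ and $\rho_j=\mu/W_j$.
Then $\sum_{j\geq2}\rho_j\leq2\mu q/d\leq1/q^2$.
Divide $[0,1]$ into intervals $I_1,\dotsc,I_r$, from left to right, so that $I_j$ has length $\rho_j$ for $j\geq2$.
Since $(d/b)^r\geq e^{-1/6}\geq4/5$, we have
\begin{equation}
  \label{eq:block}
  N_jW_j=\frac\Lambda q\Bigl(\frac db\Bigr)^{r-j+1}\geq\frac n{10q^2},
  \qquad\text{and hence}\qquad
  n\rho_j\leq\frac{\nu N_j}6
  \qquad(2\leq j\leq r).
\end{equation}

\paragraph{Sampling a random instance.}
Let $\calV=\Z_q\times\F_2$.
For $i=(x,e)\in\calV$ and $s\in\Z_q$, write $i+s=(x+s,e)$.
Arrange copies $0,1,\dotsc,\Lambda$ of $\calV$ from left to right, and write $(t,x,e)$ for the vertex $(x,e)$ of copy $t$.
Consecutive copies are joined by a \emph{column} of $2q$ edges that represents a permutation of $\calV$.
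We identify each edge of a column by its right endpoint.
A \emph{window} with shift $s$ is a sequence of columns in which the first represents $i\mapsto i+s$ and the others represent the identity.

We define random \emph{gadgets} recursively, making all choices independently.
A gadget $v$ of level $j$ occupies $b^{j-1}$ columns and represents a permutation $(x,e)\mapsto(x,e+F_v(x))$, for some function $F_v\colon\Z_q\to\F_2$.
\begin{itemize}
  \item A gadget $v$ of level $1$ is a single column, with $F_v$ uniformly random.

  \item A gadget $v$ of level $j\geq2$ has a uniformly random shift $z_v\in\Z_q$.
    It consists of a window of $W_j$ columns with shift $z_v$, then $d$ gadgets of level $j-1$, called its \emph{children}, and then a window of $W_j$ columns with shift $-z_v$.
    Therefore
    \begin{equation}
      \label{eq:recursion}
      F_v(x)=\sum_{\text{children $c$ of $v$}}F_c(x+z_v).
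    \end{equation}
\end{itemize}
Fill the $\Lambda$ columns with $N_r$ gadgets of level $r$.
There are then $N_j$ gadgets of level $j$.

We close up the graph with additional edges that do not depend on the random choices.
For each $x\neq0$, join $(\Lambda,x,0)$ to $(\Lambda,x,1)$.
Whatever the gadgets are, this creates a path of $2\Lambda+1$ edges from $(0,x,0)$ to $(0,x,1)$.
Divide these $q-1$ paths into two equal groups, indexed by $e\in\F_2$.
For each $e$, connect $(\Lambda,0,e)$ to $(0,0,e)$ by a path that runs through all the paths of group $e$, and through enough new vertices to have exactly $n/2-\Lambda$ edges.
This is possible because $(q-1)(\Lambda+1)+1\leq n/2-\Lambda$.
Let
\begin{equation*}
  f=\sum_{\text{$v$ of level $r$}}F_v(0)\in\F_2 .
\end{equation*}
The graph consists of two cycles of length $n/2$ if $f=0$, and of one cycle of length $n$ if $f=1$.
By \eqref{eq:recursion}, $f$ is a uniformly random bit.

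Finally, independently give each vertex a uniform \emph{tag} in $[0,1]$, and give each edge a uniform \emph{time} in $[0,1]$ and a fair coin.
Name the vertices by the ranks of their tags, list the edges by increasing time, and use the coins to order their endpoints.
For every choice of the gadgets, the resulting list is uniformly distributed among the inputs with the given number of cycles.
So it is exactly a random instance.
Let \emph{block $j$} be the interval of positions whose edges have times in $I_j$, and let $n_j$ be its length.

\paragraph{Making the blocks independent.}
We now define a collection $\calR$ of revealed information.
It includes the tags of all vertices that are not interior to a window, and the times and coins of all edges outside the windows.
A gadget $v$ of level $1$ is \emph{hidden} if all its edges have times in $I_1$.
If it is not hidden, we reveal $F_v$.

Next, consider a window with shift $s$ and $W=W_j$ columns that belongs to a gadget of level $j\geq2$.
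For $i\in\calV$, let \emph{strand $i$} be the path across the window that ends at the right boundary vertex $i$.
It starts at the left boundary vertex $i-s$.
Describe the strand by $W$ \emph{records}, one for each edge from left to right, giving the edge's time, its coin, and the tag of its left endpoint.
In the first record, replace the tag by a fresh dummy tag.
Extend each strand by dummy records to an infinite i.i.d.\ sequence.
Cut this sequence just after each of the first $M$ records whose time is in $I_j$, producing $M$ finite \emph{pieces}.

Let $s_1=-s$, and draw $s_2,\dotsc,s_M\in\Z_q$ uniformly and independently.
We call $s_1,\dotsc,s_M$ the \emph{offsets} of the window.
Store the $t$-th piece of strand $i$ as the entry $P_{t,i+s_t}$ of an array $P$ indexed by $[M]\times\calV$.
Writing $|P_{t,k}|$ for the number of records in a piece, let
\begin{equation*}
  G_i=\min\Bigl\{W+1,\ \sum_{t=1}^M|P_{t,i+s_t}|\Bigr\}.
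\end{equation*}
The \emph{tail} of strand $i$ consists of its records numbered $G_i+1,\dotsc,W$, and may be empty.
We reveal the \emph{view} of the window, which consists of $P$, the vector $G=(G_i)_{i\in\calV}$, and the tails indexed by $i$.
The window \emph{overflows} if some $G_i$ equals $W+1$.
If either window of a gadget overflows, we also reveal the offsets of both its windows.
This completes the definition of $\calR$.

The \emph{private variable} of a gadget $v$ is $F_v$ if $v$ has level $1$, and otherwise is the list of offsets of its two windows, which determines $z_v$.
Let $U_j$ be the list of private variables of level $j$.
For $v$ of level $1$, let $\kappa_v=0$ if $v$ is hidden and $\kappa_v=1$ otherwise.
For $v$ of higher level, let $\kappa_v=\sum_{z}\Pr[z_v=z\mid\calR]^2$.

\begin{lemma}
  \label{lem:hide}
  The revealed information has the following properties.
  \begin{enumerate}
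    \item[(a)] Given $\calR$, the private variables are independent, and $F_v$ is uniform for every hidden gadget $v$.
    \item[(b)] Given $\calR$, the positions of the blocks are fixed, and the tokens in block $j$ are a function of $U_j$.
    \item[(c)] The variables $\kappa_v$ are independent, and $\E[\kappa_v]\leq\delta$ for every $v$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Associate with each gadget its private variable together with the records of its own two windows or, at level $1$, the times and coins of its column.
  These collections are independent of each other and of the remaining tags, times, and coins.
  The information $\calR$ consists of those remaining variables and a separate function of each collection.
  Moreover, whether a gadget is hidden depends only on times.
  This proves (a) and the independence in (c).

  For (b), note that a window whose offsets are revealed is determined completely.
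  Any other window does not overflow, so its pieces and tails contain exactly one record for each of its edges.
  Hence $\calR$ determines the set of all tags and the set of all times, and thus their ranks.
  In such a window, the tag of the left endpoint of an edge is in its record.
  The exception is the first edge of $P_{1,k}$, which starts at the left boundary vertex $k$, whose tag is revealed.
  The tag of the right endpoint is in the next record of the same piece or tail, or, for the last edge of tail $i$, is that of the right boundary vertex $i$.
  This leaves only the right endpoints of the last edges of pieces.
  The offsets determine these endpoints, and these edges lie in block $j$, where $j$ is the level of the gadget.
  Outside the windows, the only undetermined edges belong to hidden gadgets.
  They lie in block $1$ and are determined by $U_1$.

  It remains to bound $\E[\kappa_v]$.
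  At level $1$, it is at most $2q\sum_{j\geq2}\rho_j\leq\delta$.
  At level $j\geq2$, consider one window of $v$.
  For every choice of the offsets, the entries of $P$ are i.i.d.\ with the same law, so $P$ is independent of the offsets.
  Given $P$ and the offsets, the tails are sequences of fresh records whose lengths depend only on $G$.
  So the mutual information between $s_1$ and the view equals $\mathrm{I}(s_1;G\mid P)$.
  The pairs $((P_{t,k})_{k\in\calV},s_t)$ for $t\in[M]$ are i.i.d., and $G$ is a symmetric function of them.
  Using this symmetry and then the independence of the offsets, we get
  \begin{equation*}
    \mathrm{I}(s_1;G\mid P)
    =\frac1M\sum_{t=1}^M \mathrm{I}(s_t;G\mid P)
    \leq\frac{\mathrm{I}(s_1,\dotsc,s_M;G\mid P)}M
    \leq\frac{2q\log(W_j+1)}M
    \leq\frac1{q^2}.
  \end{equation*}
  The two views of $v$ are independent given $z_v$, so together they carry at most $2/q^2$ bits of information about $z_v$.
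  By Pinsker's inequality, the law of $z_v$ given the two views is at expected total variation distance at most $1/q$ from uniform.
  If neither window overflows, then $\kappa_v$ is at most the largest probability in this law, which is at most $1/q$ plus that distance.
  Finally, a piece has expected length $1/\rho_j$.
  By Markov's inequality and a union bound over $4q$ strands, an overflow has probability at most $4qM/(\rho_jW_j)=1/q$.
  Therefore $\E[\kappa_v]\leq3/q=\delta$.
\end{proof}

Call $\calR$ \emph{typical} if
\begin{equation*}
  \sum_{\text{$v$ of level $j$}}\kappa_v\leq2\delta N_j\quad(1\leq j\leq r)
  \qquad\text{and}\qquad
  n_j\leq\nu N_j\quad(2\leq j\leq r).
\end{equation*}
By Hoeffding's inequality, the first condition fails for a given $j$ with probability at most $e^{-2\delta^2N_j}=e^{-18N_j/q^2}$.
The variable $n_j$ is binomial, with mean at most $\nu N_j/6$ by \eqref{eq:block}.
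By the Chernoff bound, the second condition fails with probability at most $2^{-\nu N_j}$.
So \eqref{eq:many} gives
\begin{equation}
  \label{eq:typical}
  \Pr[\text{$\calR$ is not typical}]\leq2r\,2^{-N_r/q^2}\leq2^{-\Gamma}.
\end{equation}

\paragraph{One layer per level.}
Fix a typical $\calR$.
Through the end of Lemma~\ref{lem:corr}, all probabilities and expectations are conditional on it.
Let $H_j^\ell$ be the list of states $X_i^\ell$ at the positions $i$ of block $j$.
Because of the mask, $H_j^\ell$ is a function of $U_1,\dotsc,U_j$.

A \emph{pattern} $S$ of level $j$ assigns a set $S_v\subseteq\Z_q$ to each gadget $v$ of level $j$.
It defines the sign
\begin{equation*}
  \chi_S=(-1)^{\sum_v\sum_{x\in S_v}F_v(x)},
\end{equation*}
which is also a function of $U_1,\dotsc,U_j$.
A gadget $v$ is \emph{active} if $S_v$ is neither empty nor all of $\Z_q$.
The pattern is \emph{dense} if at most $3\delta(r-j)N_j$ gadgets are inactive.

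\begin{lemma}
  \label{lem:corr}
  Let $2\leq j\leq r$, and let $S$ be a dense pattern of level $j$.
  If $\alpha$ is a bounded function of $U_{<j}=(U_1,\dotsc,U_{j-1})$ and $\beta$ is a bounded function of $H_j^{j-2}$, then
  \begin{equation*}
    \bigl|\E[\chi_S\,\alpha\,\beta]\bigr|\leq2^{-N_j/q^2}.
  \end{equation*}
\end{lemma}
\begin{proof}
  We use induction on $j$.
  Let $u,u'$ be independent samples of $U_j$, with shifts $z_v,z'_v$.
  Let $\beta_u$ be the function of $U_{<j}$ obtained from $\beta$ by fixing $U_j=u$.
  Define a pattern $S'$ of level $j-1$ by the symmetric differences
  \begin{equation*}
    S'_c=(S_v+z_v)\mathbin{\triangle}(S_v+z'_v)
    \quad\text{for each child $c$ of $v$}.
  \end{equation*}
  By \eqref{eq:recursion}, we have $\chi_S(U_{<j},u)\,\chi_S(U_{<j},u')=\chi_{S'}(U_{<j})$.
  Since $U_j$ is independent of $U_{<j}$, the Cauchy--Schwarz inequality gives
  \begin{equation}
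    \label{eq:cs}
    \bigl|\E[\chi_S\,\alpha\,\beta]\bigr|^2
    \leq\E_{U_{<j}}\Bigl[\bigl(\E_{U_j}[\chi_S\,\beta]\bigr)^2\Bigr]
    =\E_{u,u'}\Bigl[\E_{U_{<j}}[\chi_{S'}\,\beta_u\,\beta_{u'}]\Bigr].
  \end{equation}

  Suppose $v$ is active and $z_v\neq z'_v$, and let $c$ be a child of $v$.
  Because $q$ is prime, $S_v$ is not invariant under any nonzero translation, so $S'_c$ is nonempty.
  Because $|S'_c|$ is even and $q$ is odd, $S'_c\neq\Z_q$.
  Hence $c$ is active.
  The events $z_v=z'_v$ are independent, and their probabilities $\kappa_v$ sum to at most $2\delta N_j$.
  By Hoeffding's inequality, at most $3\delta N_j$ of them occur, except with probability at most $2^{-18N_j/q^2}$.
  When at most this many occur, $S'$ is dense.
  We now bound the inner expectation on the right of \eqref{eq:cs} for fixed $u,u'$ such that $S'$ is dense.

  If $j=2$, then $H_2^0$ is the list of tokens in block $2$, so $\beta_u$ and $\beta_{u'}$ are constants.
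  At most $(3\delta(r-1)+2\delta)N_1<N_1$ gadgets of level $1$ are inactive or not hidden.
  So some gadget $c$ is both active and hidden.
  Its function $F_c$ is uniform and independent of the others, and the inner expectation is zero.

  If $j\geq3$, apply Lemma~\ref{lem:split} to each of $\beta_u$ and $\beta_{u'}$, with $\ell=j-2$.
  Here $J_0$ is the union of the first $j-2$ blocks, $J_1$ is block $j-1$, and $J_2$ is block $j$, whose tokens are fixed by $u$ or $u'$.
  Multiplying the two expansions writes $\beta_u\beta_{u'}$ as a linear combination of products $\alpha'\beta'$, where $\alpha'$ is a bounded function of $U_{<j-1}$ and $\beta'$ is a bounded function of $H_{j-1}^{j-3}$.
  The absolute values of the coefficients sum to at most $2^{2n_jLw}$.
  By the induction hypothesis, the inner expectation has absolute value at most
  \begin{equation*}
    2^{2n_jLw-N_{j-1}/q^2}\leq2^{(2L-q)\nu wN_j}\leq2^{-N_j},
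  \end{equation*}
  where we used $n_j\leq\nu N_j$ and $N_{j-1}=\nu q^3wN_j$.

  In both cases, \eqref{eq:cs} is at most $2^{-18N_j/q^2}+2^{-N_j}$.
  This is at most $2^{-2N_j/q^2}$, since $N_j\geq q^2$ by \eqref{eq:many}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\hat f\in\F_2$ be the value of $f$ that corresponds to the transformer's answer, and fix a typical $\calR$.
  We have $(-1)^f=\chi_S$ for the dense pattern of level $r$ in which every $S_v$ is $\{0\}$.
  Apply Lemma~\ref{lem:split} to $(-1)^{\hat f}$ with $\ell=L$, taking $J_0$ to be the first $r-1$ blocks, $J_1$ to be block $r$, and $J_2=\{n+1,\dotsc,n+T+1\}$.
  Since $L-1=r-2$, Lemma~\ref{lem:corr} applies to every term of the expansion.
  Using \eqref{eq:many} and $T+1\leq\Gamma$, we obtain
  \begin{equation*}
    \bigl|\E[(-1)^{f+\hat f}\mid\calR]\bigr|
    \leq2^{(T+1)Lw-N_r/q^2}
    \leq2^{(L-2q)w\Gamma}
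    \leq2^{-\Gamma}.
  \end{equation*}
  Averaging over $\calR$ and using \eqref{eq:typical} gives
  \begin{equation*}
    \Pr[\hat f=f]=\frac12+\frac12\,\E[(-1)^{f+\hat f}]\leq\frac12+2^{-\Gamma}.
    \qedhere
  \end{equation*}
\end{proof}

The names of the vertices $(0,0,0)$ and $(0,0,1)$ are determined by $\calR$, so the transformer may be given them for free.
These vertices are antipodal if there is one cycle, and lie on different cycles otherwise.
Hence Theorem~\ref{thm:main} also holds for deciding whether two such marked vertices are connected, which is the version of the task studied by \citet{abbe}.

\section{A masked transformer of logarithmic depth}

The next construction repeats the lookup of an induction head.
Each edge finds the rightmost earlier mention of one of its endpoints and copies the vertex stored with it.
The analysis is the usual one for the depth of a random binary search tree.

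\begin{theorem}
  \label{thm:upper}
  There is a masked transformer with $L=O(\log n)$, $h=2$, $m=5$, $p=O(\log n)$, and $T=0$ that answers a random instance correctly with probability at least $1-3/n$.
\end{theorem}
\begin{proof}
  Position $i$, with token $(u,v)$, maintains a pair $(a_i,b_i)$ that starts as $(u,v)$.
  Say that position $j$ \emph{mentions} $u$ if $u\in\{a_j,b_j\}$.
  In the first layer, one head finds the leftmost $j\leq i$ that mentions $u$.
  If $j=i$, then $a_i$ stays equal to $u$ forever.
  Otherwise $a_i$ becomes the other member of the pair at $j$, and each subsequent layer repeats this update with the rightmost $j\leq i$ that mentions $u$.
  The second head treats $v$ and $b_i$ in the same way.
  If ever $a_i=v$ or $b_i=u$, then position $i$ raises a flag and stops updating.
  In the last layer, the separator counts the flags by uniform attention, with values scaled by $n+1$, and outputs the count.

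  The lookups use the scores $n\bigl(\pm j-2n(u-a_j)^2(u-b_j)^2\bigr)$ and the values $(j,a_j,b_j,0,0)$.
  Each score is the inner product of $(1,u,\dotsc,u^4)$ with a key of $O(\log n)$-bit integers.
  The desired position outscores all others by at least $n$, so rounding to the nearest integer recovers its value exactly.

  In the graph formed by the first $i-1$ edges, the component of $u$ is a path, possibly trivial, with $u$ at one end.
  By induction over layers, $a_i$ always lies on this path, and after the first layer it differs from $u$ if the path is nontrivial.
  The same holds for $v$ and $b_i$.
  Thus only the last edge of a cycle can raise a flag, and the later lookups never select $j=i$.

  Call the last-listed edges of these two paths the \emph{predecessors} of $i$.
  Call $i$ \emph{finished} if it has raised a flag, or if $a_i$ and $b_i$ are the far ends of the two paths.
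  Every earlier position that mentions $u$ holds an edge of the path of $u$.
  So once the predecessor on that path is finished, it is the rightmost position that mentions $u$, and it supplies the far end.
  Hence $i$ is finished one layer after its predecessors are, not counting the first layer.
  A finished edge that closes a cycle has raised its flag.

  It remains to bound the length of a chain of predecessors.
  Walk around the cycle from the earliest edge of the chain.
  In at least one of the two directions, each edge of the chain is a running maximum of the positions visited.
  The number $R$ of running maxima in a random ordering of $k\leq n$ items satisfies $\E[2^R]=\prod_{t=1}^k(1+1/t)\leq n+1$.
  By Markov's inequality and a union bound over $2n$ walks, every chain has at most $6\log n$ edges, except with probability $2n(n+1)/n^3\leq3/n$.
  So $\lceil6\log n\rceil+2$ layers suffice.
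\end{proof}

\appendix

\section{Precision details}
\label{sec:precision}

We prove Lemma~\ref{lem:split}.
Like \citet{sht-one}, we split the numerator and denominator of the softmax into partial sums.
Approximating those sums could change a rounded output, and with it the later layers.
So we treat the rounding exactly, using the standard fact that the greater-than function has small factorization norm \citep[see][for this norm]{ls}.

Call the list of all rounded head outputs at positions in $J_2$ and layers $1,\dotsc,\ell$ the \emph{transcript}.
It has $|J_2|\ell hm$ scalar entries, so at most $2^{p|J_2|\ell hm}$ transcripts occur.
The transcript determines the tokens in $J_2$ and their states through layer $\ell$.
Hence a bounded function of these states is a linear combination, with coefficients in $[-1,1]$, of the indicators of the transcripts that occur.

Fix such a transcript $\tau$.
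For each of its entries, evaluate the corresponding coordinate of the head using the states that $\tau$ specifies on $J_2$ and the true states on $J_0\cup J_1$.
The result has the form
\begin{equation*}
  \frac{A_0+A_1+A_2}{Z_0+Z_1+Z_2},
\end{equation*}
where $A_k$ and $Z_k$ are the contributions of $J_k$, and the denominator is positive.
The numbers $A_2,Z_2$ are constants.
The numbers $A_1,Z_1$ are functions of $(X_i^{\ell-1})_{i\in J_1}$.
Because of the mask, $A_0,Z_0$ are functions of $(\sigma_i)_{i\in J_0}$.
By induction over positions, and over layers within each position, the true transcript is $\tau$ if and only if every one of these ratios rounds to its entry of $\tau$.

The reals that round to a given value form an interval.
So each of these conditions is a conjunction of at most two comparisons, strict or weak, between
\begin{equation*}
  A_0-\theta Z_0
  \qquad\text{and}\qquad
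  \theta(Z_1+Z_2)-A_1-A_2,
\end{equation*}
where $\theta$ is an endpoint of the interval.
There are at most $n^{2n}$ token sequences on $J_0\cup J_1$, so each side takes at most $n^{2n}$ values.
Replace the two sides by their ranks in the union of these sets of values, adding one to the appropriate side if the comparison is weak.
The comparison becomes $x>y$ for nonnegative integers $x$ and $y$ with $k\leq n^2$ bits each.
One of them depends only on $(\sigma_i)_{i\in J_0}$, and the other only on $(X_i^{\ell-1})_{i\in J_1}$.

Number the bits starting from the most significant.
Summing over the first bit at which $x$ and $y$ differ gives
\begin{equation*}
  \mathbf{1}\{x>y\}
  =\sum_{t=1}^k\frac1{2^{t-1}}\sum_{S\subseteq[t-1]}
  \Bigl(x_t\prod_{s\in S}(-1)^{x_s}\Bigr)
  \Bigl((1-y_t)\prod_{s\in S}(-1)^{y_s}\Bigr).
\end{equation*}
This is a linear combination of products of the required form, and its coefficients are nonnegative and sum to $k\leq n^2$.
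Multiply these expansions over the at most $2|J_2|\ell hm$ comparisons, and then sum over $\tau$.
The absolute values of the resulting coefficients sum to at most
\begin{equation*}
  \bigl(2^pn^4\bigr)^{|J_2|\ell hm}\leq2^{|J_2|Lw},
\end{equation*}
which proves the lemma. \qed

\end{document}
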